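\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LP}{\mathcal{LP}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\VV}{\mathfrak{V}}

\title{Complete fuzzy preferences and ultrafilters:\\
a counterexample and a short proof of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ravent\'os-Pujol stated that, for every t-norm $T$ and every society $N$, a
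weakly Paretian and independent aggregation function of complete
$T$-transitive fuzzy preferences on three or more alternatives follows an
ultrafilter of coalitions. We show that this is false, already for two
individuals and the minimum t-norm. For $|N|\ge 2$, the statement holds if and
only if every vector in $[0,1)^N$ has a $T$-power equal to zero. We prove it in
all these cases, together with its quantitative part for strongly Paretian
functions, by a self-contained argument that uses two constructions of
profiles. The same argument proves it for every t-norm under an additional
qualitative independence condition.
\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} says that a finite society which ranks three or
more alternatives in a Paretian and independent way has a dictator. Kirman and
Sondermann \cite{KS} and Hansson \cite{Hansson} showed that, in a society of
any size, the decisive coalitions form an ultrafilter. When preferences are
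fuzzy, the outcome depends on how the axioms are extended (see e.g.\
\cite{Banerjee,Dutta}). For instance, Duddy, Perote-Pe\~na and Piggins
\cite{DPP} proved that, with their versions of the axioms, non-dictatorial
aggregation is possible exactly when the t-norm has a zero divisor.

Ravent\'os-Pujol \cite{RP} considered complete fuzzy preferences that are
transitive with respect to an arbitrary t-norm. The main result of that paper,
\cite[Theorem 4.9]{RP}, asserts that every weakly Paretian and independent
aggregation function follows a unique ultrafilter. It also bounds the degree of
social strict preference when the function is strongly Paretian.\footnote{All
references to \cite{RP} are to its arXiv text. We know of no earlier correction
and of no other proof of this statement.}

The aim of this article is a simpler proof of that theorem. \emph{No proof can
cover the full generality claimed in \cite{RP}, because the statement is
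false} (Example \ref{counter}). We therefore determine when it is true and
prove it in all those cases. Throughout, there are at least three alternatives.

First, we prove both parts of the statement whenever $T$ is \emph{nilpotent
over $N$}, meaning that every vector in $[0,1)^N$ has a $T$-power equal to
zero. We also prove them for every $T$ and $N$ if the aggregation function has
the qualitative independence property claimed in \cite[Corollary 4.3]{RP}
(Theorem \ref{main}). Both results come from an ultrafilter theorem that is
valid for every $T$ and $N$, but only concerns preferences of nilpotent degree
(Theorem \ref{general}).

Second, we show that nothing more can be proved. If $|N|\ge 2$ and $T$ is not
nilpotent over $N$, there is a counterexample (Theorem \ref{converse}). Thus,
for $|N|\ge2$, the statement fails for the minimum and the product, holds for
the \L ukasiewicz t-norm exactly when $N$ is finite, and always holds for the
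drastic t-norm.

The argument in \cite{RP} goes through a neutrality theorem, a reduction to
crisp profiles, three notions of decisive coalition, the ultrafilter
properties, and two more constructions for the two conclusions. Ours needs two
constructions, each on three alternatives, and assumes neither Arrow's theorem
nor that of Kirman and Sondermann. The two constructions are graded versions of
the classical field expansion and group contraction arguments
\cite{Arrow,Sen}. What shortens the proof is applying them to \emph{vectors of
degrees} in place of coalitions. The first then yields the quantitative bound
as a by-product. The second yields both the ultrafilter and the passage from
crisp to fuzzy preferences. From \cite{RP} we take the elementary facts of its
Lemmas 3.4 and 3.6, which we prove again in the form we need, and the idea of
obtaining the bound by inserting a third alternative.

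Section \ref{prelim} recalls the model and gives the counterexample. Section
\ref{linear} collects two facts about individual preferences. Section
\ref{aggregation} contains the proof and its converse. We end with conclusions
and two open problems.

\section{Preliminaries}\label{prelim}

Let $X$ be a set of at least three alternatives and $N$ a non-empty set of
individuals. We write $C^c=N\smallsetminus C$. An \emph{ultrafilter} on $N$ is
a family of non-empty subsets that is closed under supersets and finite
intersections and contains $C$ or $C^c$ for each $C\subseteq N$. No ultrafilter
properly contains another.

Fix a t-norm $T$, that is, a commutative, associative and non-decreasing
operation on $[0,1]$ with neutral element $1$. In particular,
$T(s,t)\le\min\{s,t\}$. The \emph{powers} of $t$ are $t^{(1)}=t$ and
$t^{(n+1)}=T(t^{(n)},t)$. They are non-increasing in $n$, and $t$ is
\emph{nilpotent} if one of them is $0$. On vectors of $[0,1]^N$, we apply $T$,
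powers and inequalities coordinatewise.

\begin{definition}
A map $R:X\times X\to[0,1]$ is a \emph{linear preference} if, for all
$x,y,z\in X$,
\[
\max\{R(x,y),R(y,x)\}=1
\qquad\text{and}\qquad
R(x,z)\ge T\bigl(R(x,y),R(y,z)\bigr).
\]
The set of linear preferences is $\LP$. We write $x\succsim_R y$ if
$R(x,y)=1$, and $x\succ_R y$ if $R(y,x)<1$.
\end{definition}

The first condition is completeness, and it includes reflexivity. The relation
$\succsim_R$ is a total preorder with asymmetric part $\succ_R$. Conversely,
the characteristic function of any total preorder is a linear preference.

As in \cite{RP}, each $R$ comes with a fuzzy strict preference
$P_R:X\times X\to[0,1]$, of which we assume only that:
\begin{itemize}
\item[i)] $P_R(x,y)=1$ if $R(x,y)=1$ and $R(y,x)=0$;
\item[ii)] $P_R(x,y)>0$ if and only if $R(x,y)>R(y,x)$, that is, $x\succ_R y$;
\item[iii)] $P_R(x,y)\ge P_{R'}(u,v)$ if $R(x,y)\ge R'(u,v)$ and
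$R(y,x)\le R'(v,u)$.
\end{itemize}

\begin{definition}
A \emph{profile} is an element $\RR=(R_i)_{i\in N}$ of $\LP^N$. An
\emph{aggregation function} is a map $f:\LP^N\to\LP$. With all conditions
ranging over all profiles and alternatives, $f$ is:
\begin{itemize}
\item[-] \emph{weakly Paretian} if $x\succ_{f(\RR)}y$ whenever $x\succ_{R_i}y$
for all $i$;
\item[-] \emph{strongly Paretian} if
$P_{f(\RR)}(x,y)\ge\inf_{i\in N}P_{R_i}(x,y)$;
\item[-] \emph{independent} if the restriction of $f(\RR)$ to $\{x,y\}$ depends
only on the restrictions of the $R_i$ to $\{x,y\}$;
\item[-] \emph{dictatorial} if, for some fixed $k\in N$, $x\succ_{R_k}y$
implies $x\succ_{f(\RR)}y$;
\item[-] \emph{strongly dictatorial} if, for some fixed $k\in N$,
$P_{f(\RR)}\ge P_{R_k}$.
\end{itemize}
We call $f$ \emph{Arrovian} if it is weakly Paretian and independent.
\end{definition}

The assertion of \cite[Theorem 4.9]{RP} is that for every Arrovian $f$ there is
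a unique ultrafilter $\UU$ such that, for all $U\in\UU$, $\RR\in\LP^N$ and
$x,y\in X$,
\begin{equation}\tag{A}\label{A}
x\succ_{R_i}y\ \text{ for all } i\in U
\quad\Longrightarrow\quad x\succ_{f(\RR)}y,
\end{equation}
and that, if $f$ is also strongly Paretian,
\begin{equation}\tag{B}\label{B}
P_{f(\RR)}(x,y)\ge\inf_{i\in U}P_{R_i}(x,y).
\end{equation}

\begin{example}\label{counter}
Let $N=\{1,2\}$, and let $T$ be the minimum or the product. Given a profile,
put $x\trianglerighteq y$ if $R_1(x,y)>0$. This relation is complete, and it is
transitive because $T(s,t)>0$ for $s,t>0$. Break its ties by $\succsim_{R_2}$,
and let $f(\RR)$ be the characteristic function of the resulting total
preorder.

Clearly $f$ is independent. If both individuals strictly prefer $x$ to $y$,
then $x\trianglerighteq y$ and any tie is broken in favour of $x$, so
$P_{f(\RR)}(x,y)=1$. Hence $f$ is weakly and strongly Paretian.

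Now let $R_1(x,y)=R_2(y,x)=1$ and $R_2(x,y)=0$. If $R_1(y,x)=0$, society
strictly prefers $x$, against individual $2$. If $R_1(y,x)=\frac12$, society
strictly prefers $y$, against individual $1$. Every ultrafilter on $N$ contains
$\{1\}$ or $\{2\}$, so none satisfies \eqref{A} or \eqref{B}.
\end{example}

\begin{remark}
The example also refutes \cite[Proposition 4.2]{RP}. That proposition says that
rounding all degrees below $1$ down to $0$ does not change the social order of
a pair on which nobody is indifferent. Its proof applies independence, on the
pair $\{z,y\}$, to two profiles that agree on that pair only after rounding.
\end{remark}

\section{Linear fuzzy preferences}\label{linear}

The first lemma is all that we use about transitivity of the social preference
and about $P_R$.

\begin{lemma}\label{basic}
Let $R,R'\in\LP$.
\begin{itemize}
\item[a)] If $x\succsim_R z\succsim_R y$, then
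$R(y,x)\le\min\{R(z,x),R(y,z)\}$.
\item[b)] If $x\succ_R z$, then $x\succ_R y$ or $y\succ_R z$.
\item[c)] If $R(y,x)\le R'(v,u)$, then $P_R(x,y)\ge P_{R'}(u,v)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $R(z,x)\ge T(R(z,y),R(y,x))=R(y,x)$ and
$R(y,z)\ge T(R(y,x),R(x,z))=R(y,x)$.

b) If $R(z,y)=R(y,x)=1$, then $R(z,x)=1$.

c) If $R'(v,u)=1$, then $P_{R'}(u,v)=0$ by ii). Otherwise $R(y,x)<1$, so
$R(x,y)=1$ and iii) applies.
\end{proof}

The second lemma supplies all the individual preferences that we need.

\begin{lemma}\label{ladder}
Let $u,v,w$ be distinct alternatives and let $\alpha,\beta,\gamma\in[0,1]$
satisfy $T(\alpha,\beta)\le\gamma\le\min\{\alpha,\beta\}$. There is $R\in\LP$
with $u\succsim_R v\succsim_R w$ and
\[
R(v,u)=\alpha,\qquad R(w,v)=\beta,\qquad R(w,u)=\gamma .
\]
\end{lemma}

\begin{proof}
On $Z=\{u,v,w\}$, give $R$ the value $1$ on the six remaining ordered pairs.
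The only non-trivial transitivity conditions in $Z$ are
$\alpha\ge T(1,\gamma)$, $\beta\ge T(\gamma,1)$ and
$\gamma\ge T(\beta,\alpha)$, and they hold. Put $R(p,q)=1$ if $q\notin Z$, and
$R(p,q)=0$ if $p\notin Z$ and $q\in Z$. Then $R$ is complete. Consider
$R(p,r)\ge T(R(p,q),R(q,r))$ for a triple not contained in $Z$. If $r\notin Z$,
the left side is $1$. If $r\in Z$, one of the arguments on the right is $0$.
\end{proof}

We denote this preference by $[u,v,w;\alpha,\beta,\gamma]$, and we abbreviate
$[u,v,w;0,0,0]$ to $[u,v,w]$. The hypothesis of the lemma always holds for
$\gamma=\min\{\alpha,\beta\}$ and for $\gamma=T(\alpha,\beta)$. These are the
only values we use.

\section{Aggregating linear preferences}\label{aggregation}

Up to Theorem \ref{general}, $f$ is a fixed Arrovian aggregation function, and
$T$ and $N$ are arbitrary.

\begin{definition}
Let $a\in[0,1]^N$ and $x\ne y$. A profile has \emph{type $a$ on $(x,y)$} if,
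for every $i$,
\[
\bigl(R_i(x,y),R_i(y,x)\bigr)=
\begin{cases}(1,a_i)&\text{if } a_i<1,\\ (0,1)&\text{if } a_i=1.\end{cases}
\]
Let $W_{xy}$ be the set of vectors $a$ such that $x\succ_{f(\RR)}y$ for the
profiles $\RR$ of type $a$ on $(x,y)$.
\end{definition}

Thus the individuals with $a_i<1$ support $x$, more firmly the smaller $a_i$
is, and the others oppose it crisply. Profiles of each type exist by Lemma
\ref{ladder}. By independence, one of them suffices to decide whether
$a\in W_{xy}$.

The first construction is the expansion step. We use the convention
$\inf\emptyset=1$.

\begin{proposition}\label{expansion}
Let $x,y,z$ be distinct and $a\in W_{xz}\cup W_{zy}$. If a profile $\RR$
satisfies $R_i(y,x)\le a_i$ for all $i$, then $x\succ_{f(\RR)}y$. If $f$ is
also strongly Paretian, then
\[
P_{f(\RR)}(x,y)\ge\inf\{P_{R_i}(x,y): a_i<1\}.
\]
\end{proposition}

\begin{proof}
Put $r_i=R_i(y,x)$ and $s_i=R_i(x,y)$. Define $\RR'$ by a column of the
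following table whose heading holds.
\[
\begin{array}{l|c|c}
 & a\in W_{xz} & a\in W_{zy}\\ \hline
a_i<1 & {[x,z,y;a_i,r_i,r_i]} & {[x,z,y;r_i,a_i,r_i]}\\
a_i=1,\ x\succsim_{R_i}y & {[z,x,y;0,r_i,0]} & {[x,y,z;r_i,0,0]}\\
a_i=1,\ y\succ_{R_i}x & {[z,y,x;0,s_i,0]} & {[y,x,z;s_i,0,0]}
\end{array}
\]
The profiles $\RR'$ and $\RR$ agree on $\{x,y\}$. One of the pairs $(x,z)$ and
$(z,y)$ appears in the heading, and $\RR'$ has type $a$ on it. Call the other
pair $(u,v)$. Then $R'_i(v,u)=r_i<1$ if $a_i<1$, and $R'_i(v,u)=0$ if $a_i=1$.

Hence $x\succ_{f(\RR')}z\succ_{f(\RR')}y$: one comparison holds by the
hypothesis on $a$, and the other by the weak Pareto property. Independence and
Lemma \ref{basic}a) give
\[
f(\RR)(y,x)=f(\RR')(y,x)\le f(\RR')(v,u)<1 .
\]
If $f$ is strongly Paretian, Lemma \ref{basic}c) and i) give
\[
P_{f(\RR)}(x,y)\ge P_{f(\RR')}(u,v)\ge\inf_{i\in N}P_{R'_i}(u,v)
\ge\inf\{P_{R_i}(x,y):a_i<1\}. \qedhere
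\]
\end{proof}

\begin{corollary}\label{oneset}
All the sets $W_{xy}$ are equal to a single set $W$. If $b\le a$ and $a\in W$,
then $b\in W$.
\end{corollary}

\begin{proof}
Applied to a profile of type $a$ on $(x,y)$, the proposition gives
$W_{xz}\cup W_{zy}\subseteq W_{xy}$ for all distinct $x,y,z$. Exchanging the
names of the alternatives, we get $W_{xz}=W_{xy}=W_{zy}$. So either index can
be replaced by a third alternative. The indices can also be swapped, since
$W_{xy}=W_{xz}=W_{yz}=W_{yx}$. These moves connect any two pairs. For the last
claim, apply the proposition to a profile of type $b$.
\end{proof}

The second construction is the contraction step.

\begin{proposition}\label{contraction}
Let $a,b\in[0,1]^N$ be such that, for each $i$, either $a_i=b_i$ or
$\{a_i,b_i\}=\{0,1\}$. If $T(a,b)\in W$, then $a\in W$ or $b\in W$.
\end{proposition}

\begin{proof}
Take distinct $x,y,z$ and let
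\[
R_i=\begin{cases}
{[x,y,z;a_i,b_i,T(a_i,b_i)]}&\text{if } a_i=b_i<1,\\
{[z,y,x]}&\text{if } a_i=b_i=1,\\
{[x,z,y]}&\text{if } a_i=0,\ b_i=1,\\
{[y,x,z]}&\text{if } a_i=1,\ b_i=0.
\end{cases}
\]
This profile has type $a$ on $(x,y)$, type $b$ on $(y,z)$ and type $T(a,b)$ on
$(x,z)$. Thus $x\succ_{f(\RR)}z$. By Lemma \ref{basic}b),
$x\succ_{f(\RR)}y$ or $y\succ_{f(\RR)}z$.
\end{proof}

Applied to vectors of zeros and ones, this proposition produces the
ultrafilter. Applied with $a=b$, it shows that $W$ is closed under square
roots. For $C\subseteq N$, let $e_C$ be the vector equal to $0$ on $C$ and to
$1$ on $C^c$.

\begin{theorem}\label{general}
Let $T$ and $N$ be arbitrary and let $f$ be Arrovian. There is a unique
ultrafilter $\UU$ such that $x\succ_{f(\RR)}y$ whenever, for some $U\in\UU$ and
$n\ge1$,
\begin{equation}\label{nil}
R_i(y,x)^{(n)}=0\quad\text{for all } i\in U .
\end{equation}
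If $f$ is also strongly Paretian, then \eqref{nil} implies \eqref{B}.
\end{theorem}

\begin{proof}
Let $\UU=\{C\subseteq N:e_C\in W\}$. It contains $N$ by the weak Pareto
property, and it is closed under supersets by Corollary \ref{oneset}. Since
$T(e_C,e_D)=e_{C\cup D}$, Proposition \ref{contraction} gives
\begin{equation}\label{prime}
C\cup D\in\UU\quad\Longrightarrow\quad C\in\UU\ \text{ or }\ D\in\UU .
\end{equation}
So $\UU$ contains $C$ or $C^c$. It does not contain both, because type $e_C$ on
$(x,y)$ is type $e_{C^c}$ on $(y,x)$. In particular, $\emptyset\notin\UU$. If
$U,V\in\UU$, then $U^c\cup V^c\notin\UU$ by \eqref{prime}, so $U\cap V\in\UU$.
Hence $\UU$ is an ultrafilter.

Assume \eqref{nil}. Then $R_i(y,x)<1$ on the non-empty set $U$, so $x\neq y$.
Put $a_i=R_i(y,x)$ for $i\in U$ and $a_i=1$ otherwise. We have
$a^{(2^n)}=e_U\in W$. Applying Proposition \ref{contraction} $n$ times, each
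time to two equal vectors, we obtain $a\in W$. Proposition \ref{expansion} now
gives both conclusions.

Finally, let $\UU'$ be any ultrafilter with the first property. For
$U\in\UU'$, a profile of type $e_U$ satisfies \eqref{nil}, so $e_U\in W$. Thus
$\UU'\subseteq\UU$, and the two are equal.
\end{proof}

Either of the following conditions removes the restriction \eqref{nil}. The
second is the property that \cite[Corollary 4.3]{RP} claims for all Arrovian
functions.

\begin{definition}
The t-norm $T$ is \emph{nilpotent over $N$} if for each $a\in[0,1)^N$ there is
an $n$ with $a^{(n)}=0$.

An aggregation function $f$ is \emph{qualitatively independent} if
$\succsim_{f(\RR)}$ and $\succsim_{f(\RR')}$ agree on $\{x,y\}$ whenever each
individual strictly prefers the same one of $x,y$ in $\RR$ and in $\RR'$.
\end{definition}

\begin{theorem}\label{main}
Let $f$ be Arrovian. Suppose that $T$ is nilpotent over $N$, or that $f$ is
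qualitatively independent. Then there is a unique ultrafilter $\UU$ such that
\eqref{A} holds for all $U\in\UU$, all profiles and all alternatives. If $f$ is
also strongly Paretian, \eqref{B} holds for all of them too.
\end{theorem}

\begin{proof}
Take $\UU$ from Theorem \ref{general}, which also gives uniqueness. Let
$U\in\UU$. We may assume that $x\succ_{R_i}y$ for all $i\in U$, since otherwise
\eqref{A} is vacuous and the right side of \eqref{B} is $0$.

If $T$ is nilpotent over $N$, then \eqref{nil} holds for some $n$, and we are
done. If $f$ is qualitatively independent, put $a_i=R_i(y,x)$ for $i\in U$ and
$a_i=1$ otherwise. In the types $a$ and $e_U$, each individual strictly prefers
the same alternative. Hence $a\in W$, and Proposition \ref{expansion} applies.
\end{proof}

For a given $f$, qualitative independence is also necessary for \eqref{A}.
Indeed, if nobody is indifferent between $x$ and $y$, then \eqref{A} makes
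society follow whichever of the two camps belongs to $\UU$.

The next theorem shows that the condition on $T$ cannot be weakened. We exclude
$|N|=1$, where \eqref{A} and \eqref{B} are just the two Pareto properties.

\begin{theorem}\label{converse}
Suppose that $|N|\ge2$ and that $T$ is not nilpotent over $N$. There is an
Arrovian and strongly Paretian aggregation function for which no ultrafilter
satisfies \eqref{A}.
\end{theorem}

\begin{proof}
Choose $a\in[0,1)^N$ such that all the sets $A_n=\{i:a_i^{(n)}>0\}$ are
non-empty. They decrease with $n$, so by the ultrafilter lemma they all belong
to some ultrafilter $\VV$. Since $|N|\ge2$, there is $j\in N$ with
$C=\{j\}^c\in\VV$. Given a profile, put
\[
x\trianglerighteq y\quad\Longleftrightarrow\quad
\{i:R_i(x,y)\ge a_i^{(n)}\}\in\VV\ \text{ for some } n\ge 1 .
\]
This relation is complete, because $\{i:R_i(x,y)=1\}$ and $\{i:R_i(y,x)=1\}$
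cover $N$. It is transitive, because $R_i(x,y)\ge a_i^{(n)}$ and
$R_i(y,z)\ge a_i^{(m)}$ imply $R_i(x,z)\ge a_i^{(n+m)}$. Break its ties by
$\succsim_{R_j}$, and let $f(\RR)$ be the characteristic function of the
resulting total preorder.

The function $f$ is independent by construction. If everyone strictly prefers
$x$ to $y$, then $x\trianglerighteq y$ and $x\succ_{R_j}y$, so
$P_{f(\RR)}(x,y)=1$. This gives both Pareto properties.

Take a profile of type $e_C$ on $(x,y)$. For each $n$, the set
$\{i:R_i(y,x)\ge a_i^{(n)}\}$ is disjoint from $C\cap A_n\in\VV$. So
$y\trianglerighteq x$ fails, and society strictly prefers $x$. Since $j$
strictly prefers $y$, \eqref{A} fails for $U=\{j\}$.

Now take a profile whose type on $(x,y)$ is $a_i$ for $i\in C$ and $1$ for $j$.
Then $x\trianglerighteq y$ and $y\trianglerighteq x$, both with $n=1$. So
society follows $j$ and strictly prefers $y$, and \eqref{A} fails for $U=C$.
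Every ultrafilter contains $\{j\}$ or $C$.
\end{proof}

\begin{remark}\label{explicit}
If $N$ is finite, $T$ is nilpotent over $N$ exactly when every $t<1$ is
nilpotent: take the largest of finitely many exponents. If $N$ is infinite, $T$
is nilpotent over $N$ exactly when a single $n$ gives $t^{(n)}=0$ for all
$t<1$. Indeed, if there is no such $n$, choose $t_k<1$ with $t_k^{(k)}>0$ for
each $k$. A vector of $[0,1)^N$ having all the $t_k$ among its coordinates has
no zero power.
\end{remark}

\begin{example}
For the usual t-norms, the statement of \cite[Theorem 4.9]{RP} is as follows.
\begin{center}
\begin{tabular}{l|c|c|c}
t-norm & $t^{(n)}$ for $t<1$, $n\ge2$ & $2\le|N|<\infty$ & $N$ infinite\\ \hline
minimum & $t$ & false & false\\
product & $t^n$ & false & false\\
\L ukasiewicz & $\max\{0,1-n(1-t)\}$ & true & false\\
drastic & $0$ & true & true
\end{tabular}
\end{center}
For infinite $N$ it is false for every continuous t-norm, since then
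$t^{(n)}\to1$ as $t\to1$, for each fixed $n$.
\end{example}

For finite societies we obtain the corrected form of
\cite[Corollary 4.11]{RP}.

\begin{corollary}
Let $2\le|N|<\infty$. Every Arrovian aggregation function is dictatorial if and
only if every $t<1$ is nilpotent. In that case, those which are strongly
Paretian are strongly dictatorial.
\end{corollary}

\begin{proof}
An ultrafilter on a finite set contains a singleton $\{k\}$. If every $t<1$ is
nilpotent, apply Remark \ref{explicit} and Theorem \ref{main} with $U=\{k\}$.
Otherwise, the function of Theorem \ref{converse} has no dictator, because the
coalitions containing a dictator would form an ultrafilter satisfying
\eqref{A}.
\end{proof}

\section{Conclusions}

With complete fuzzy preferences, every Arrovian function has an ultrafilter of
coalitions that prevail when their members hold a crisp strict preference.
Transitivity extends this power from a vector of degrees $a^{(2)}$ to the
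vector $a$, and hence to all nilpotent vectors. For $|N|\ge2$, it extends to
every strict preference, for all Arrovian functions, exactly when $T$ is
nilpotent over $N$. Otherwise a society can separate firm preferences from mild
ones and let a different individual decide in the mild cases. Completeness
alone therefore does not turn independence into qualitative independence.

\section{Future Research}

We have not described all Arrovian functions when $T$ is not nilpotent over
$N$. The proof of Theorem \ref{converse} suggests looking for a lexicographic
description by ultrafilters and thresholds. It would also be interesting to
know what remains of Theorem \ref{general} when completeness is weakened to
connectedness with respect to a t-conorm.

\end{document}
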